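\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Sm}{\hat{\mathbb{S}}_m(T)}

\title{Convexity Explains Why Symmetric Linear Dynamics\\
Can Be Learned from Short Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Vu, Lokhov and Vuffray that a
stable symmetric linear system in dimension $N$ can be recovered, entry by
entry, from one trajectory of length $T=\mathcal{O}(\log N)$. The estimator,
the range of parameters and the constants are unchanged. After rescaling, each
entry of the centered estimator is a convex combination of sample covariances of
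white noise, so a scalar estimate for independent variables is enough.
The proof is self-contained and needs neither the covariance matrix of the
trajectory nor a general concentration inequality for quadratic forms.
\end{abstract}

\section{Introduction}

A basic question in system identification is how long one must watch a noisy
linear system in order to learn its coefficients. Let the state
$x_t\in\mathbb{R}^N$ follow
\begin{align}
\label{eq:model}
x_t=Ax_{t-1}+\xi_{t-1},\qquad x_0=0,
\end{align}
where $\xi_0,\xi_1,\dots$ are independent $\mathcal{N}(0,\sigma^2I)$ vectors and
$A$ is an unknown symmetric matrix with spectral radius $\rho(A)<1$. Vu, Lokhov
and Vuffray \cite{VLV25} showed that a difference of two lagged sample
covariances estimates all entries of $\sigma^2A^m$ to a fixed accuracy after
$T=\mathcal{O}(\log N)$ steps, with no sparsity assumption.

Their proof rests on an exact formula for the bias and on five lemmas. It writes
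each entry of the estimator as a quadratic form in a Gaussian vector of
dimension $N(T-1)$, and bounds the spectrum of this form by inverting and
rotating the covariance of the trajectory and applying Gershgorin's theorem
twice. It then expands a log-determinant into traces, removes the dimension by a
rank bound, and optimizes a Chernoff exponent.

In this paper, we prove the same theorem without these steps. The idea is that
\emph{concentration only has to be proved for white noise}. The state is the
noise passed through the filter $I,A,A^2,\dots$, so an entry of a sample
covariance of the state is a weighted sum of scalar sample covariances of the
noise. The weights are $\rho(A)^{k+l}$, with total $(1-\rho(A))^{-2}$. The terms
of this sum are dependent, but that does not matter, since bounds on exponential
moments survive averaging. The same expansion gives the bias as the error in a
telescoping series.

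\section{Related Work}

Finite-sample guarantees for least squares from a single trajectory are usually
stated in the spectral norm \cite{SMT+18,JP20}. For sparse systems, support
recovery from a trajectory of logarithmic length was obtained with $\ell_1$
regularization in \cite{BIM10}. The estimator and the theorem considered here
are due to \cite{VLV25}, which contains the only earlier proof of this statement
that we know.

Element-wise bounds for sample covariances of Gaussian time series are commonly
derived from the Hanson--Wright inequality \cite{RV13,Zie25}; see
\cite[Propositions~2.3 and~2.4]{BM15} and \cite{DdC21}. Quoting that inequality
with explicit constants would replace the determinant computation in
\cite{VLV25}. It would leave in place the quadratic form and the bounds on its
norm and rank, and would move the rest of the work into the quoted result. The
argument below needs none of these.

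The devices that we use instead are classical. Expanding the sample
autocovariances of a linear process in those of its innovations is standard in
time-series asymptotics \cite[Chapter~7]{BD91}, \cite{PS92}. High-dimensional
autocovariances are studied through the moving-average representation in
\cite{BB14,ML23}. The max-norm bound of \cite{ML23} is close to ours in
approach; it allows dependent innovations, but its constants involve absolute
row sums of the filter, which can grow with $N$ for dense matrices. Treating a
dependent sum as an average of sums of independent variables is Hoeffding's
method \cite[Section~5]{Hoe63}, developed for colorings of dependency graphs by
Janson \cite{Jan04}. Our scalar estimate is the usual moment computation behind
Bernstein's inequality. What we add is the observation that these devices alone
give the full theorem of \cite{VLV25}, constants included.

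\section{Methods and Results}

\subsection{Fully observed systems}

For an integer $m\ge0$, the estimator of \cite{VLV25} is
\begin{align}
\label{eq:estimator}
\Sm:=R_m-R_{m+2},\qquad\text{where}\qquad
R_h:=\frac{1}{T-h}\sum_{t=0}^{T-h-1}x_tx_{t+h}^\top .
\end{align}
Its error is measured in the norm $\|M\|_{\max}:=\max_{i,j}|M_{ij}|$. The
following statement is \cite[Theorem~2]{VLV25}.

\begin{theorem}
\label{thm:main}
\textbf{(Finite-Sample Guarantee):} Let $x_t$ follow \eqref{eq:model}, with $A$
symmetric, $\rho(A)<1$, and independent $\mathcal{N}(0,\sigma^2I)$ noise. Let
$0<\epsilon<\frac{4\sigma^2}{(1-\rho(A))^2}$ and $\delta>0$. Whenever
\begin{align}
\label{eq:T}
T\ge\max\left(
\frac{64\sigma^4\big(1+2\sqrt{\log(2N^2/\delta)}\big)^2}
{\epsilon^2(1-\rho(A))^4},\ 2(m+2)\right),
\end{align}
we have $P\big(\|\Sm-\sigma^2A^m\|_{\max}\le\epsilon\big)\ge1-\delta$.
\end{theorem}

\subsection{Partially observed and non-Gaussian systems}

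The dimension enters our proof only through a union bound, and the Gaussian law
only through the moments of its one-dimensional projections. Two extensions
therefore come at no cost.

\begin{corollary}
\label{cor:ext}
\textbf{(Hidden Coordinates and General Noise):} Theorem~\ref{thm:main} remains
true after either or both of the following changes.
\begin{itemize}
\item The error is measured only on the block indexed by a fixed set of $n_o$
observed coordinates, and $N$ is replaced by $n_o$ in \eqref{eq:T}.
\item The noise vectors are independent and centered with covariance
$\sigma^2I$, and Gaussianity is weakened to
$\E(u^\top\xi_t)^{2p}\le(2p-1)!!\,\sigma^{2p}$ for all unit vectors $u$ and
integers $p\ge1$.
\end{itemize}
\end{corollary}

The observed block of $\Sm$ is computed from the observed coordinates alone, so
the required trajectory length does not depend on the number of hidden ones.

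\section{Analysis}

We first prove one lemma about white noise (Lemma~\ref{lem:noise}). We then
deduce Theorem~\ref{thm:main} and Corollary~\ref{cor:ext}.

\medskip
\noindent\textit{Notation.} Dividing $x_t$ and $\xi_t$ by $\sigma$, and
$\epsilon$ by $\sigma^2$, we assume $\sigma=1$. We set $\xi_t=0$ for $t<0$. The
Euclidean and spectral norms are written $\|\cdot\|_2$, and $e_1,\dots,e_N$ is
the standard basis. We write $\rho:=\rho(A)$, which equals $\|A\|_2$ by
symmetry, and use the convention $0^0=1$.

\subsection{Auxiliary Lemma}

Call a real random variable $Z$ \emph{good} if
\[
\E e^{\theta Z}\le e^{16\theta^2/T}\qquad\text{for all }|\theta|\le T/16 .
\]
Zero is good, and so is the negative of a good variable. Since the exponential
is convex, \emph{a convex combination of good variables is good}, whatever their
joint distribution.

\begin{lemma}[White Noise]
\label{lem:noise}
Let $a$, $b$ and $n\ge T/2$ be integers, let $\|u\|_2,\|v\|_2\le1$, and put
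$Y_t=(u^\top\xi_{t+a})(v^\top\xi_{t+b})$. Then
$Z=\frac1n\sum_{t=0}^{n-1}(Y_t-\E Y_t)$ is good.
\end{lemma}

\begin{proof}
Each factor of $Y_t$ is a centered Gaussian of variance at most one, so
Cauchy--Schwarz gives $\E|Y_t|^p\le(2p-1)!!\le2^{p-1}p!$ for integers $p\ge1$.
Hence, for $|s|\le1/4$,
\begin{align}
\label{eq:scalar}
\E e^{sY_t}\le1+s\,\E Y_t+\sum_{p\ge2}2^{p-1}|s|^p
\le1+s\,\E Y_t+4s^2\le e^{s\,\E Y_t+4s^2}.
\end{align}
Distinct terms $Y_t$ and $Y_{t'}$ share a noise vector only if $|t-t'|$ equals
$d:=|a-b|$. Split $\{0,\dots,n-1\}$ into two classes $J_0,J_1$ by the parity of
$\lfloor t/d\rfloor$, or arbitrarily if $d=0$. The terms within a class use
disjoint sets of noise vectors, so they are independent. For $|\theta|\le T/16$,
the number $s=2\theta/n$ satisfies $|s|\le1/4$. By Cauchy--Schwarz and
\eqref{eq:scalar},
\[
\E e^{\theta Z}
\le\prod_{r=0,1}\Big(\E\prod_{t\in J_r}e^{s(Y_t-\E Y_t)}\Big)^{1/2}
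\le e^{2ns^2}=e^{8\theta^2/n}\le e^{16\theta^2/T}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We may assume $\delta<1$. Put $L=\log(2N^2/\delta)$ and
\[
K=\frac1{(1-\rho)^2}=\sum_{k,l\ge0}\rho^{k+l}=\sum_{k\ge0}(k+1)\rho^k .
\]
The hypotheses give $8K(1+2\sqrt L)/\sqrt T\le\epsilon<4K$, and in particular
$T\ge16L$.

Let $h\in\{m,m+2\}$ and $n=T-h$, so that $n\ge T/2$. Substituting
$x_t=\sum_{k\ge0}A^k\xi_{t-1-k}$ into \eqref{eq:estimator} gives
\begin{align}
\label{eq:expansion}
R_h=\sum_{k,l\ge0}A^kW_{kl}A^l,\qquad
W_{kl}:=\frac1n\sum_{t=0}^{n-1}\xi_{t-1-k}\,\xi_{t+h-1-l}^\top ,
\end{align}
where $W_{kl}=0$ unless $k,l<T$.

\smallskip
\noindent\textit{Mean.} We have $\E W_{kl}=0$ unless $l=k+h$. In that case the
summands with $t\le k$ vanish and the others have mean $I$, so
$\E W_{k,k+h}=\big(1-\frac{\min(k+1,n)}{n}\big)I$. Therefore
\[
\Big\|\E R_h-\sum_{k\ge0}A^{2k+h}\Big\|_2
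\le\frac1n\sum_{k\ge0}(k+1)\rho^{2k+h}\le\frac{2K}{T}.
\]
Since $\sum_{k\ge0}A^{2k+m}-\sum_{k\ge0}A^{2k+m+2}=A^m$, it follows that
$\|\E\Sm-A^m\|_{\max}\le4K/T$.

\smallskip
\noindent\textit{Fluctuation.} Fix $i,j$, and write $A^ke_i=\rho^ku_k$ and
$A^le_j=\rho^lv_l$ with $\|u_k\|_2,\|v_l\|_2\le1$. By \eqref{eq:expansion},
\[
\frac{[R_h-\E R_h]_{ij}}{K}
=\sum_{k,l\ge0}\frac{\rho^{k+l}}{K}\;u_k^\top(W_{kl}-\E W_{kl})\,v_l .
\]
By Lemma~\ref{lem:noise}, the right side is a convex combination of good
variables, so it is good. Then $Z_{ij}:=[\Sm-\E\Sm]_{ij}/(2K)$ is half the
difference of two good variables, so it is good too. Apply Markov's inequality
to $e^{\pm\theta Z_{ij}}$ with $\theta=\sqrt{LT}/4\le T/16$:
\[
P\Big(|Z_{ij}|>8\sqrt{L/T}\Big)\le2e^{L-2L}=\frac{\delta}{N^2}.
\]
A union bound over the $N^2$ entries shows that, with probability at least
$1-\delta$,
\[
\|\Sm-A^m\|_{\max}\le16K\sqrt{\frac LT}+\frac{4K}{T}
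\le\frac{8K(1+2\sqrt L)}{\sqrt T}\le\epsilon.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ext}}

\begin{proof}
For the first change, take $L=\log(2n_o^2/\delta)$ and restrict the union bound
to the $n_o^2$ observed entries. For the second, Gaussianity was used only to
obtain $\E|Y_t|^p\le(2p-1)!!$ in Lemma~\ref{lem:noise}, and this follows from
the assumed moment bounds by the same application of Cauchy--Schwarz.
\end{proof}

\section{Conclusion}

The finite-sample theorem of \cite{VLV25} follows from the expansion
\eqref{eq:expansion}, one estimate for white noise, and convexity. Each feature
of the bound has a visible source. The factor $(1-\rho(A))^{-2}$ is the total
weight in the expansion, and $\log N$ comes from the union bound. Sparsity plays
no role because a column of $A^k$ enters only through its Euclidean length, which
is at most $\rho(A)^k$ however many of its entries are nonzero.

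\end{document}
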